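\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\str}[1]{\mathfrak{#1}}
\newcommand{\fr}[1]{\mathcal{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\G}[2]{\Gamma_{#1}^{\,\mathrm{#2}}}
\newcommand{\dg}[2]{\mathit{deg}_{\geq #1}(#2)}

\title{Finite Frames That Force a Modal Logic to Be Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Michaliszyn, Otop and Witkowski showed that modal satisfiability over a first-order definable class of frames can be decidable while finite satisfiability over the same class is not. We ask whether decidability can always be arranged: given a finitely axiomatizable normal modal logic, is there a decidable one with the same finite frames, and hence with the same finite satisfiability problem? The answer is no. We give a universal first-order formula, equivalent to a Sahlqvist axiom, such that \emph{every} normal modal logic whose finite frames are exactly the finite models of this formula is undecidable. Each of these logics even computes a complete consistent extension of Peano arithmetic, and the finite frames of a finitely axiomatizable logic cannot force more than that. Undecidability of finite satisfiability is not enough to cause this effect. We show this by a second universal formula, also equivalent to a Sahlqvist axiom, for which local and global satisfiability are decidable and both finite problems are undecidable.
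\end{abstract}

\section{Introduction}

A modal logic can be presented by axioms or by a class of Kripke frames. For Sahlqvist axioms the two presentations agree: the axiom is valid in exactly the frames that satisfy a certain first-order sentence, and it derives every formula valid in these frames \cite{Sah75}. Logics of first-order definable classes of frames are called \emph{elementary}.

Elementary logics may be undecidable even when the defining sentence is universal \cite{Hem96,HS11}, and three variables are enough for that \cite{MOK15}. Universal Horn sentences always give decidable logics \cite{MO12,MOK15}. No algorithm tells the decidable universal cases from the undecidable ones \cite{Mic26}.

Many applications need only finite structures, and the restriction to them may change the status of a problem. Gorbunov \cite{Gor06} constructed a decidable logic for which satisfiability in finite frames is undecidable. Michaliszyn, Otop and Witkowski \cite{MOW12} gave a universal sentence for which global satisfiability is decidable and finite global satisfiability is not, and another one with the opposite behaviour.

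A logic is rarely determined by its finite frames. Blok \cite{Blo78} proved that a logic is either the only one with its class of Kripke frames, or shares this class with continuum many others. The second case is the usual one, and it includes K4, S4 and S5 (see \cite[Section 10.5]{CZ97}). So once the finite frames are fixed, there is typically a large supply of logics to choose from. By Gorbunov's example, it may contain a decidable logic even when the finite satisfiability problem is undecidable.

\subsection{Our contribution and related work}

We consider the following question. \emph{Does every finitely axiomatizable modal logic have the same finite frames as some decidable logic?} Equivalently, is its finite satisfiability problem also the finite satisfiability problem of a decidable logic? We have not found this question in the literature.

It is essential that \emph{all} finite frames of the new logic are counted. If we only asked for a first-order sentence with the same finite models as a given sentence $\Phi$, we could take $\Phi\vee\Psi$, where $\Psi$ says that the successors of some world form a nonempty strict linear order with no greatest element. The logic of $\Phi\vee\Psi$ is the decidable logic K, but the finite frames of K have nothing to do with $\Phi$.

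Our main result is a negative answer. Throughout, logics are normal and have a single modality.

\begin{theorem}\label{thm:main}
There is a universal first-order formula $\Gamma_1$, equivalent on frames to a Sahlqvist formula, such that every logic whose finite frames are exactly the finite models of $\Gamma_1$ is undecidable.
\end{theorem}

The logics in this theorem need not be elementary, Kripke complete or recursively axiomatizable. In the terminology of \cite{BBM25}, we obtain a finitely axiomatizable logic whose \emph{fmp span} has no decidable member. In particular, no decidable logic has the same Kripke frames. We also determine how much undecidability is forced, and show that no finitely axiomatizable logic forces more.

\begin{theorem}\label{thm:degrees}
The following conditions on a set $X\subseteq\N$ are equivalent.
\begin{enumerate}[(i)]
\item $X$ computes a logic whose finite frames are exactly the finite models of $\Gamma_1$.
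\item $X$ computes a complete consistent extension of Peano arithmetic.
\item For every finitely axiomatizable logic $L_0$, the set $X$ computes a logic with the same finite frames as $L_0$.
\end{enumerate}
\end{theorem}

One might suspect that, among Sahlqvist logics, the conclusion of Theorem~\ref{thm:main} follows as soon as finite satisfiability is undecidable. The two examples mentioned above do not exclude this. Gorbunov's logic relies on the G\"odel--L\"ob axiom, which has no first-order equivalent. The decidable class of \cite{MOW12} is not closed under disjoint unions, even of finite frames, so its logic has finite frames outside the class. Our last theorem shows that the suspicion is wrong.

\begin{theorem}\label{thm:second}
There is a universal first-order formula $\Gamma_2$, equivalent on frames to a Sahlqvist formula, such that local and global satisfiability over the models of $\Gamma_2$ are decidable, while local and global satisfiability over the finite models of $\Gamma_2$ are undecidable.
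\end{theorem}

The usual way to prove many logics undecidable at once is recursive inseparability. For a logic $L$, it covers the logics that lie between $L$ and the logic of the finite frames of $L$, and it uses the axioms of $L$ to build a grid. A logic with the same finite frames as $L$ is not assumed to contain these axioms. We know only that it rejects certain finite frames, each by some formula of unknown depth. The main new ingredient of our proof is a way to recover the grid from this information, using auxiliary frames that we call decoys.

Several tools are borrowed. Conditions on out-degree inside universal formulas come from \cite{MO12}. Transitivity at worlds of large out-degree, as well as our encoding of dominoes, follows \cite{MOW12}. Forcing a grid by bounding the number of two-step successors goes back to \cite{Hem96}. Lemma~\ref{lem:image} is a form of the Jankov--Fine argument, as used in the theory of splittings \cite{Blo78,Kra90}.

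Section~\ref{sec:prel} collects these tools. Section~\ref{sec:global} proves an analogue of Theorem~\ref{thm:main} for global satisfiability, where no decoys are needed. Theorems~\ref{thm:main} and~\ref{thm:degrees} are proved in Section~\ref{sec:main}, and Theorem~\ref{thm:second} in Section~\ref{sec:second}. We end with open questions.

\section{Preliminaries}\label{sec:prel}

We use the standard notions of modal logic \cite{BdRV01}. Capital Greek letters denote first-order formulas in the language $\{R,=\}$, and universal quantifier prefixes are omitted. The class of frames satisfying $\Phi$ is $\K_\Phi$, and the set of modal formulas valid in $\K_\Phi$ is $\Log(\Phi)$. A formula is \emph{locally} (resp.\ \emph{globally}) satisfiable over a class if it is true at some world (resp.\ at all worlds) of a structure based on a frame from this class.

We write $R(x)$ for the set of successors of $x$, and say that $x$ \emph{sees} its elements. A \emph{sink} is a world $x$ with $R(x)=\{x\}$. The set of worlds reachable from $w$ in at most $d$ steps is $B_d(w)$, and $\square^{\leq d}\varphi$ abbreviates $\bigwedge_{k\leq d}\square^k\varphi$. As in \cite{MOW12}, the phrase ``$P$ is \emph{followed by} $P_1,\dots,P_k$'' denotes the formula $P\to\bigwedge_i\Diamond P_i\wedge\square\bigvee_iP_i$.

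A \emph{logic} is a set of modal formulas that contains K and is closed under modus ponens, necessitation and substitution. A \emph{frame of $L$} is a frame in which all formulas of $L$ are valid. Two logics have the same finite frames if and only if the same formulas are locally satisfiable in their finite frames. Indeed, if a finite frame of $L$ refutes $\varphi\in L'$, then $\neg\varphi$ is satisfiable in a finite frame of $L$ but in no frame of $L'$.

A formula $\varphi$ is \emph{$L$-consistent} if $\neg\varphi\notin L$, and \emph{globally $L$-consistent} if $\square^{\leq d}\varphi$ is $L$-consistent for all $d$. These notions extend satisfiability to arbitrary logics. For $L=\Log(\Phi)$ with $\Phi$ universal, they coincide with local and global satisfiability over $\K_\Phi$; in the global case this follows by compactness and passing to a generated subframe.

\subsection{Tree clauses}

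A \emph{tree clause} is an implication whose antecedent is the conjunction of the atoms $xRy$ over the edges of a finite tree of variables, directed away from the root. Its consequent is a possibly empty disjunction of atoms $xRy$ and $x=y$ in these variables. We allow antecedents to contain the abbreviation
\[
\dg{m}{x}=\bigwedge_{1\leq i\leq m}xRv_i\ \wedge\bigwedge_{1\leq i<j\leq m}v_i\neq v_j ,
\]
with fresh variables $v_i$. Moving the inequalities to the consequent gives a tree clause again.

\begin{lemma}\label{lem:tree}
A finite conjunction $\Phi$ of tree clauses is equivalent on frames to a Sahlqvist formula. Hence $\Log(\Phi)$ is finitely axiomatizable, and its frames are exactly the models of $\Phi$.
\end{lemma}
\begin{proof}
Consider one clause. For each atom of its consequent take a fresh propositional variable $q$. If the atom is $x=y$, attach $q$ to $x$ and $\neg q$ to $y$. If it is $xRy$, attach $\square q$ to $x$ and $\neg q$ to $y$. Let $\beta_x$ be the conjunction of the formulas attached to $x$ and of $\Diamond\beta_y$ for all children $y$ of $x$. If $x_0$ is the root, then $\beta_{x_0}$ is satisfiable in a frame exactly when the clause fails there. The formula $\beta_{x_0}\to\bot$ is a Sahlqvist implication. The conjunction of these implications axiomatizes $\Log(\Phi)$ by Sahlqvist's completeness theorem \cite{Sah75,BdRV01}.
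\end{proof}

The formulas $\Gamma_0$, $\Gamma_1$ and $\Gamma_2$ defined below are all conjunctions of tree clauses.

\subsection{Domino systems}

A \emph{domino system} $\D=(D,D_H,D_V)$ consists of a finite set $D$ of pieces and two relations $D_H,D_V\subseteq D\times D$. It \emph{tiles} $\N\times\N$ if there is a map $t:\N\times\N\to D$ with $(t(i,j),t(i+1,j))\in D_H$ and $(t(i,j),t(i,j+1))\in D_V$ for all $i,j$. It \emph{tiles a torus} if there is such a map on $\Z_m\times\Z_m$ for some $m\geq1$. We use the theorem of Gurevich and Koryakov \cite{GK72}, which strengthens Berger's \cite{Ber66}, in its effective form (see \cite[Section 3.1 and Appendix A]{BGG97}).

\begin{theorem}\label{thm:domino}
For all disjoint recursively enumerable sets $U,V\subseteq\N$ there is a computable sequence of domino systems $\D_k$ such that $\D_k$ tiles a torus if $k\in U$, and $\D_k$ does not tile $\N\times\N$ if $k\in V$.
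\end{theorem}

Call a set of domino systems a \emph{separator} if it contains every system that tiles a torus, and contains only systems that tile $\N\times\N$. By Theorem~\ref{thm:domino}, no separator is decidable.

Fix $n\geq3$ and propositional variables $P_{ij}$ for $i,j\in\Z_n$. Put $\kappa=\bigvee_{i,j}P_{ij}$, and call a world that satisfies $\kappa$ a \emph{cell}. Given $\D$, take variables $Q_e$ for $e\in D$. The formula $\lambda^\D_n$ says that if $\kappa$ holds, then exactly one $Q_e$ holds, and that for all $i,j,e$,
\[
P_{ij}\wedge Q_e\ \to\ \square\Bigl(P_{i+1,j}\to\bigvee_{(e,e')\in D_H}Q_{e'}\Bigr)\wedge\square\Bigl(P_{i,j+1}\to\bigvee_{(e,e')\in D_V}Q_{e'}\Bigr).
\]

\begin{lemma}\label{lem:grid}
Let $C$ be a nonempty set of worlds of a structure. Suppose that every $x\in C$
\begin{enumerate}[(i)]
\item satisfies $\lambda^\D_n$ and exactly one of the variables $P_{ij}$;
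\item has in $C$, for these $i,j$, a successor satisfying $P_{i+1,j}$ and a successor satisfying $P_{i,j+1}$;
\item reaches at most three worlds by two-edge paths inside $C$.
\end{enumerate}
Then $\D$ tiles $\N\times\N$.
\end{lemma}
\begin{proof}
Choose successors $h(x)$ and $v(x)$ as in (ii). The worlds $hh(x)$ and $vv(x)$ satisfy $P_{i+2,j}$ and $P_{i,j+2}$, respectively, while $hv(x)$ and $vh(x)$ both satisfy $P_{i+1,j+1}$. These three variables are distinct, so $hv(x)=vh(x)$ by (iii). Fix $x_0\in C$ and let $t(i,j)$ be the piece at $h^iv^j(x_0)$. By (i), $t$ is a tiling.
\end{proof}

\subsection{Finite images of the canonical model}

Let $\str M_L$ be the canonical model of a consistent logic $L$. We need the following standard facts \cite[Section 4.2]{BdRV01}. All formulas of $L$ are true at all worlds of $\str M_L$. Every $L$-consistent set of formulas is true at some world. Distinct worlds disagree on some formula. If $w$ does not see $z$, then there is a formula $\theta$ such that $w$ satisfies $\square\theta$ and $z$ satisfies $\neg\theta$.

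A map $f$ from a set $W$ of worlds of $\str M_L$ to a finite set is \emph{definable} if for each value $a$ there is a formula $\eta_a$ such that, for $x\in W$, we have $f(x)=a$ exactly when $x$ satisfies $\eta_a$. Let $\fr G$ be a finite frame. A \emph{$d$-morphism at $w$ into $\fr G$} is a definable map $f:B_d(w)\to\fr G$ such that
\[
f(R(x))=R(f(x))\qquad\text{for all }x\in B_{d-1}(w).
\]

\begin{lemma}\label{lem:image}
For every consistent logic $L$ and every finite frame $\fr G$, the following holds for all sufficiently large $d$. If $f$ is a $d$-morphism into $\fr G$ at any world $w$ of $\str M_L$, then the subframe of $\fr G$ generated by $f(w)$ is a frame of $L$.
\end{lemma}
\begin{proof}
Suppose that the subframe generated by $g\in\fr G$ is not a frame of $L$. Then, under some valuation, some $\xi\in L$ is false at a world reachable from $g$, say in $k$ steps. So $\xi_g=\square^k\xi$ belongs to $L$ and is false at $g$. Let $d$ exceed the modal depths of the finitely many formulas $\xi_g$.

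Assume that $f(w)=g$ for such a $g$, and let $V$ be a valuation that refutes $\xi_g$ at $g$. Let $\sigma$ substitute $\bigvee_{a\in V(p)}\eta_a$ for each variable $p$. By induction on $\varphi$, if $\varphi$ has depth at most $k\leq d$ and $x\in B_{d-k}(w)$, then $\sigma(\varphi)$ is true at $x$ if and only if $\varphi$ is true at $f(x)$ under $V$. Hence $\sigma(\xi_g)$ is false at $w$. This is impossible, since $\sigma(\xi_g)\in L$.
\end{proof}

Note that $d$ depends only on $L$ and $\fr G$. The formulas $\eta_a$ may be arbitrarily deep.

Our morphisms will come from colourings. Let $H_0=\{1,2,3,4\}$, let $H_1$ be the power set of $H_0$, and let $H_2$ be the power set of $H_1$. We treat these three sets as disjoint; their sizes are $4$, $16$ and $2^{16}$. A \emph{colouring} is a definable map $c_0$ from all worlds of $\str M_L$ to $H_0$. It induces maps $c_1$ into $H_1$ and $c_2$ into $H_2$ by
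\[
c_{k+1}(x)=\{c_k(y): xRy\text{ and $y$ is a cell}\}.
\]
These maps are definable too: if $\eta_a$ defines $c_k=a$, then $\Diamond(\kappa\wedge\eta_a)$ says that $a\in c_{k+1}(x)$.

For any distinct worlds $z_1,\dots,z_4$ there is a colouring with $c_0(z_k)=k$ for all $k$. To obtain it, choose a formula $\theta_k$ true at $z_k$ and false at the other three worlds. Let $c_0(x)$ be the least $k$ such that $x$ satisfies $\theta_k$, or $1$ if there is none.

\section{Finite frames that force undecidable global satisfiability}\label{sec:global}

We start with the global problem, where the method is easiest to see. Let $\Gamma_0$ be
\[
\bigwedge_{1\leq k\leq4}(xRu_k\wedge u_kRz_k)\ \Rightarrow\bigvee_{1\leq k<l\leq4}z_k=z_l .
\]

\begin{proposition}\label{prop:global}
If the finite frames of a logic $L$ are exactly the finite models of $\Gamma_0$, then global $L$-consistency is undecidable.
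\end{proposition}
\begin{proof}
Let $\fr G$ be the frame on $H_2\cup H_1\cup H_0\cup\{s\}$ in which each set in $H_2\cup H_1$ sees its elements, each element of $H_0$ sees $s$, and $s$ is a sink. Take $d\geq2$ as in Lemma~\ref{lem:image}, and put $n=d+1$. Let $\tau_0$ say that exactly one $P_{ij}$ with $i,j\in\Z_n$ holds, and that each $P_{ij}$ is followed by $P_{i+1,j},P_{i,j+1}$. We show that the systems $\D$ for which $\tau_0\wedge\lambda^\D_n$ is globally $L$-consistent form a separator.

If $\D$ tiles $\Z_m\times\Z_m$, then $\tau_0\wedge\lambda^\D_n$ is globally satisfiable on the directed grid $\Z_{mn}\times\Z_{mn}$. This grid is a finite model of $\Gamma_0$, and hence a frame of $L$.

Conversely, let $\tau_0\wedge\lambda^\D_n$ be globally $L$-consistent. Then it holds throughout some nonempty generated substructure $C$ of $\str M_L$. Conditions (i) and (ii) of Lemma~\ref{lem:grid} are satisfied, so it remains to check (iii). Suppose that $x\in C$ reaches four distinct worlds $z_1,\dots,z_4$ in two steps, and take a colouring with $c_0(z_k)=k$.

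Every edge in $C$ increases the sum of the indices of $P_{ij}$ by one modulo $n$. Since $d<n$, all paths of length at most $d$ from $x$ to a given $y\in B_d(x)$ have the same length $\delta(y)$, and the map $\delta$ is definable. Put
\[
f(y)=\begin{cases}c_{2-\delta(y)}(y)&\text{if }\delta(y)\leq2,\\ s&\text{otherwise.}\end{cases}
\]
All worlds of $C$ are cells and have successors, so $f$ is a $d$-morphism at $x$ into $\fr G$. By Lemma~\ref{lem:image}, $f(x)$ generates a frame of $L$. But $f(x)$ reaches $1,2,3,4$ in two steps, so this finite frame violates $\Gamma_0$, a contradiction.
\end{proof}

\section{Finite frames that force undecidability}\label{sec:main}

We turn to Theorem~\ref{thm:main}, and first explain why the previous proof is not enough.

A locally satisfied formula controls only a bounded neighbourhood of one world. We therefore need a root that sees the whole grid. Then every cell is close to the root, and we can no longer cut the grid off after a few layers. A colouring of one layer splits the preceding layer according to the sets of colours seen. The layer before that is split according to sets of sets, and so on. Nothing bounds the size of the image, whereas Lemma~\ref{lem:image} needs the target frames to be fixed in advance.

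To stop this growth, we let every cell see a fixed finite frame, a \emph{decoy}, which can be mapped in several ways. If the decoy is collapsed to sinks, the image of the cell records what the cell sees in the grid. If the decoy is kept, the cell already sees every possible image of a grid successor, so there is nothing to record. We arrange the cells in three layers. Each morphism keeps the decoy of one layer and collapses the other two, and different morphisms may choose different layers. Decoys necessarily contain violations of the grid condition, so $\Gamma_1$ will impose that condition only on worlds seen by the root.

\subsection{The formula}

Call a world \emph{heavy} if it has at least $18$ successors, and \emph{ramified} if it has at least $2^{17}$ successors. We define $\Gamma_1$ as $\G1{trans}\wedge\G1{grid}$, where
\begin{align*}
\G1{trans}={}&\ \dg{2^{17}}{x}\wedge xRy\wedge yRz\wedge\dg{18}{z}\ \Rightarrow\ xRz,\\
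\G1{grid}={}&\ \dg{2^{17}}{x}\wedge xRy\wedge\bigwedge_{1\leq k\leq4}\bigl(yRu_k\wedge u_kRz_k\wedge\dg{18}{u_k}\wedge\dg{18}{z_k}\bigr)\\
&\qquad\Rightarrow\bigvee_{1\leq k<l\leq4}z_k=z_l .
\end{align*}

\subsection{The frames}

\paragraph{The decoy.}
Let $S=\{s_1,\dots,s_{18}\}$. The frame $\fr H$ has the worlds $H_0\cup H_1\cup H_2\cup S$ and the following edges.
\begin{center}
\begin{tabular}{lll}
world & successors & out-degree\\ \hline
$a\in H_0$ & $H_2\cup S$ & $2^{16}+18$\\
$X\in H_1$ & $X\cup S$ & between $18$ and $22$\\
$Y\in H_2$ & $Y\cup\{s_1\}$ & between $1$ and $17$\\
$s\in S$ & $\{s\}$ & $1$
\end{tabular}
\end{center}
Thus the heavy worlds of $\fr H$ are those in $H_0\cup H_1$. The \emph{decoy} $\fr E$ is the disjoint union of $\fr H$ and a set $S'=\{s'_1,\dots,s'_{18}\}$ of further sinks. Its \emph{entrance} is the set $I=H_2\cup S'$. No world of the entrance is heavy.

We define three maps $\pi_0,\pi_1,\pi_2$ from $\fr E$ to $\fr H$:
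\begin{itemize}
\item $\pi_0$ is the identity on $\fr H$ and sends each $s'_i$ to $s_i$;
\item $\pi_1$ sends all of $\fr H$ to $s_1$ and each $s'_i$ to $s_i$;
\item $\pi_2$ sends all of $\fr E$ to $s_1$.
\end{itemize}
Every world of $\fr E$ has a successor, so all three are bounded morphisms. For $a\in H_0$, $X\in H_1$ and $Y\in H_2$, the table can now be written as
\begin{equation}\label{eq:succ}
R(a)=\pi_0(I)\supseteq H_2,\qquad R(X)=X\cup\pi_1(I),\qquad R(Y)=Y\cup\pi_2(I).
\end{equation}

\paragraph{The intended frames.}
Let $n$ be a positive multiple of $3$. The frame $\fr F_n$ consists of a root $r$, a set $T$ of $2^{17}$ sinks, the grid points $(i,j)\in\Z_n\times\Z_n$, and three disjoint copies $\fr E_\ell$ of the decoy, for $\ell\in\Z_3$. The \emph{layer} of $(i,j)$ is $-(i+j)\bmod3$. The root sees all grid points and all of $T$. A grid point $(i,j)$ of layer $\ell$ sees $(i+1,j)$, $(i,j+1)$, and the entrance of $\fr E_\ell$. Its two successors in the grid have layer $\ell-1$. There are no other edges, apart from those inside the decoys and the loops on $T$.

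\begin{lemma}\label{lem:intended}
Every $\fr F_n$ satisfies $\Gamma_1$.
\end{lemma}
\begin{proof}
Grid points have $2^{16}+20$ successors, so $r$ is the only ramified world. Its successors are sinks and grid points. A sink has no heavy successor, and the only heavy successors of a grid point are its two successors in the grid. The root sees these, which gives $\G1{trans}$. Two steps in the grid lead to at most three points, which gives $\G1{grid}$.
\end{proof}

\paragraph{The test frames.}
For $A\subseteq H_0\cup H_1\cup H_2$, the frame $\fr G_A$ consists of $\fr H$, the sinks $T$, and a new world $\rho$ that sees exactly $A\cup T$. The world $\rho$ is ramified. There are finitely many test frames, and each has fewer than $2^{18}$ worlds.

\subsection{The undecidability}

We prove a stronger statement than Theorem~\ref{thm:main}, in which the logic has to reject only finitely many frames.

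\begin{proposition}\label{prop:main}
Let $L$ be a logic such that
\begin{enumerate}[(a)]
\item every $\fr F_n$ is a frame of $L$;
\item every frame of $L$ with fewer than $2^{18}$ worlds satisfies $\Gamma_1$.
\end{enumerate}
Then there is a computable map $\D\mapsto\psi^\D$ such that $\{\D:\psi^\D\text{ is $L$-consistent}\}$ is a separator.
\end{proposition}

Fix such a logic $L$; it is consistent by (a). Fix $d\geq3$ that is large enough in Lemma~\ref{lem:image} for all test frames.

Take a variable $P_a$ for every world $a$ of $\fr F_3$. For the grid points these are the variables $P_{ij}$ with $i,j\in\Z_3$. Let $\tau_1$ say that exactly one $P_a$ holds, and that each $P_a$ is followed by the variables $P_b$ with $b\in R(a)$. We put
\[
\psi^\D=P_r\wedge\square^{\leq d}\tau_1\wedge\square\lambda^\D_3 .
\]

In the next three lemmas, $w$ is a world of $\str M_L$ that satisfies $P_r\wedge\square^{\leq d}\tau_1$. Each $x\in B_d(w)$ has a unique \emph{label}, namely the world $a$ of $\fr F_3$ such that $x$ satisfies $P_a$. If $x\in B_{d-1}(w)$, then the labels of the successors of $x$ are exactly the successors of its label. No world of $\fr F_3$ sees $r$, so $w$ is the only world in $B_d(w)$ with label $r$. The layer of a cell in $B_d(w)$ is the layer of its label.

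Given a colouring $c_0$ and $\ell\in\Z_3$, we define a map $f$ on $B_d(w)$. Below, $k$ ranges over $\{0,1,2\}$.
\begin{equation}\label{eq:f}
f(x)=\begin{cases}
\rho&\text{if $x$ has label $r$},\\
a&\text{if $x$ has label $a\in T$},\\
\pi_k(a)&\text{if the label of $x$ is the copy of $a\in\fr E$ in $\fr E_{\ell+k}$},\\
c_k(x)&\text{if $x$ is a cell of layer $\ell+k$}.
\end{cases}
\end{equation}
Let $A=\{f(y): wRy\text{ and $y$ is a cell}\}$.

\begin{lemma}\label{lem:morphism}
For every choice of $c_0$ and $\ell$, the map $f$ is a $d$-morphism at $w$ into $\fr G_A$. Consequently, the subframe of $\fr G_A$ generated by $\rho$ satisfies $\Gamma_1$.
\end{lemma}
\begin{proof}
The map $f$ is definable, because the labels and the maps $c_k$ are. We check that $f(R(x))=R(f(x))$ for $x\in B_{d-1}(w)$.

If $x$ has label $r$, then $x=w$ and $f(R(w))=A\cup T=R(\rho)$. If $x$ has label $a\in T$, both sides are $\{a\}$. If the label of $x$ is the copy of $a$ in $\fr E_{\ell+k}$, then $f(R(x))=\pi_k(R(a))=R(\pi_k(a))$.

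Finally, let $x$ be a cell of layer $\ell+k$. The labels of its non-cell successors form the entrance of $\fr E_{\ell+k}$, so the image of these successors is $\pi_k(I)$. Its other successors are cells of layer $\ell+k-1$. If $k\in\{1,2\}$, their image is the set $c_k(x)$, by the definition of $c_k$. Hence, by \eqref{eq:succ},
\[
f(R(x))=c_k(x)\cup\pi_k(I)=R(c_k(x)).
\]
If $k=0$, these cells have layer $\ell+2$, so their image is contained in $H_2\subseteq\pi_0(I)$. Hence $f(R(x))=\pi_0(I)=R(c_0(x))$, again by \eqref{eq:succ}.

The second claim follows from Lemma~\ref{lem:image} and assumption (b).
\end{proof}

We now transfer the two conjuncts of $\Gamma_1$ from the test frames to the cells seen by $w$.

\begin{lemma}\label{lem:trans}
If $y$ and $z$ are cells with $wRy$ and $yRz$, then $wRz$.
\end{lemma}
\begin{proof}
Otherwise there is a formula $\theta$ that holds at all successors of $w$ and fails at $z$. Let $c_0$ have the value $1$ where $\theta$ holds and the value $2$ elsewhere. Let $\ell$ be the layer of $z$, and consider the map \eqref{eq:f}. In $\fr G_A$, the ramified world $\rho$ sees $f(y)$, which sees the heavy world $f(z)=2$.

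A cell is mapped into $H_0$ only if it has layer $\ell$, and then its image is its colour. All successors of $w$ have colour $1$. Hence $2\notin A$, so $\rho$ does not see $2$. This violates $\G1{trans}$ in the subframe generated by $\rho$, contrary to Lemma~\ref{lem:morphism}.
\end{proof}

\begin{lemma}\label{lem:three}
A cell $y$ with $wRy$ reaches at most three worlds by two-edge paths that consist of cells.
\end{lemma}
\begin{proof}
Suppose that $yRu_k$ and $u_kRz_k$ for $k=1,\dots,4$, where all these worlds are cells and the $z_k$ are distinct. The $z_k$ have a common layer $\ell$, and the $u_k$ have layer $\ell+1$. Take a colouring with $c_0(z_k)=k$, and consider the map \eqref{eq:f}. In $\fr G_A$, the world $\rho$ sees $f(y)$, the world $f(y)$ sees each $f(u_k)\in H_1$, and $f(u_k)$ sees $k\in H_0$. All worlds in $H_0\cup H_1$ are heavy. This violates $\G1{grid}$ in the subframe generated by $\rho$, contrary to Lemma~\ref{lem:morphism}.
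\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The number $d$ does not depend on $\D$, so the map $\D\mapsto\psi^\D$ is computable.

Suppose that $\D$ tiles $\Z_m\times\Z_m$. Then it also tiles $\Z_{3m}\times\Z_{3m}$. Reducing the coordinates of grid points modulo $3$ gives a bounded morphism from $\fr F_{3m}$ onto $\fr F_3$. Label each world by its image, and place the pieces on the grid points according to the tiling. Then $\psi^\D$ holds at the root. By (a), it is $L$-consistent.

Conversely, suppose that $\psi^\D$ is $L$-consistent, and let it hold at a world $w$ of $\str M_L$. Let $C$ be the set of cells seen by $w$. By the definition of $\psi^\D$, the set $C$ is nonempty and satisfies condition (i) of Lemma~\ref{lem:grid}. Condition (ii) follows from $\tau_1$ and Lemma~\ref{lem:trans}, and condition (iii) from Lemma~\ref{lem:three}. Thus $\D$ tiles $\N\times\N$.
\end{proof}

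\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tree}, $\Gamma_1$ is equivalent to a Sahlqvist formula. Let the finite frames of $L$ be exactly the finite models of $\Gamma_1$. Then $L$ satisfies (a) by Lemma~\ref{lem:intended}, and it clearly satisfies (b). If $L$ were decidable, Proposition~\ref{prop:main} would give a decidable separator.
\end{proof}

\subsection{The degrees}

We use the classical fact that the following properties of a set $X$ are equivalent \cite{Sco62,JS72}:
\begin{itemize}
\item $X$ computes a complete consistent extension of Peano arithmetic;
\item for all disjoint recursively enumerable $U,V$, it computes a superset of $U$ that is disjoint from~$V$;
\item it computes a member of every nonempty $\Pi^0_1$ class of subsets of $\N$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:degrees}]
(i)$\Rightarrow$(ii). By Proposition~\ref{prop:main}, $X$ computes a separator. Given $U$ and $V$, take the systems $\D_k$ from Theorem~\ref{thm:domino}. The set of those $k$ for which $\D_k$ lies in the separator is computable from $X$, contains $U$, and is disjoint from $V$.

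(ii)$\Rightarrow$(iii). Since $L_0$ is finitely axiomatizable, it is recursively enumerable, and so is the set $N_0$ of formulas refuted in finite frames of $L_0$. Consider the sets of formulas that contain $L_0$, are disjoint from $N_0$, and are closed under modus ponens, necessitation and substitution. They form a $\Pi^0_1$ class, which contains $L_0$. Hence $X$ computes a member $L$ of this class. Every finite frame of $L$ is a frame of $L_0$, because $L_0\subseteq L$. The converse holds because $L\cap N_0=\emptyset$.

(iii)$\Rightarrow$(i). Take $L_0=\Log(\Gamma_1)$ and apply Lemma~\ref{lem:tree}.
\end{proof}

For every undecidable set $Y$, some complete consistent extension of Peano arithmetic does not compute $Y$ \cite{JS72}. So although all logics in Theorem~\ref{thm:main} are undecidable, no single undecidable problem is Turing reducible to all of them.

\section{Decidable Sahlqvist logic that is finitely undecidable}\label{sec:second}

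It remains to prove Theorem~\ref{thm:second}. In \cite{MOW12}, finiteness is detected by a transitive relation that is forced to have a loop. We use the pigeonhole principle instead.

Suppose that two functions $a,b$ on a set satisfy $b^2a^2=\mathrm{id}$. If the set is finite, both are permutations, and then $a^2=b^{-2}$ commutes with both. This produces a torus. On an infinite set, $a$ and $b$ need not be permutations. Two occurrences of the word $aabb$ cannot overlap, so deleting its occurrences leads to unique normal forms, a familiar situation in the theory of special monoids \cite{Adi66}. The free model of the equation is therefore a tree with short backward edges.

\subsection{The formula}

Call a world a \emph{fork} if it has at least two successors. We represent $a$ by two-edge paths between forks, and $b$ by three-edge paths between forks. Accordingly, a \emph{circuit} is a path $x_0,\dots,x_{10}$ in which $x_0,x_2,x_4,x_7,x_{10}$ are forks. It is \emph{closed} if $x_0=x_{10}$. Paths may repeat worlds. We define $\Gamma_2$ as $\G2{top}\wedge\G2{trans}\wedge\G2{loop}$, where
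\begin{align*}
\G2{top}={}&\ vRx\wedge xRu\wedge\dg2x\wedge\dg2u\ \Rightarrow\ \bot,\\
\G2{trans}={}&\ xRu\wedge\dg2x\wedge\dg2u\wedge xRy\wedge yRz\ \Rightarrow\ xRz,\\
\G2{loop}={}&\bigwedge_{0\leq i<10}x_iRx_{i+1}\ \wedge\bigwedge_{i\in\{0,2,4,7,10\}}\dg2{x_i}\ \Rightarrow\ x_0=x_{10}\vee x_0Rx_2 .
\end{align*}

A \emph{hub} is a fork that sees a fork. The first two conjuncts say that a hub has no predecessors and sees all its descendants. Call a model of $\Gamma_2$ \emph{plain} if it has no hubs. In a frame without hubs, no circuit satisfies $x_0Rx_2$. So a frame is plain exactly when it has no hubs and all its circuits are closed.

For a frame $\fr N$, let $\fr N^+$ be obtained by adding a new world that sees exactly the worlds of $\fr N$.

\begin{lemma}\label{lem:plain}
If $\fr N$ is plain, then $\fr N^+$ satisfies $\Gamma_2$. In a model of $\Gamma_2$, a world that is not a hub generates a plain subframe, and a hub generates a subframe $\fr N^+$ in which it is the new world and $\fr N$ is plain. In particular, every model of $\Gamma_2$ has a plain generated subframe.
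\end{lemma}
\begin{proof}
The new world of $\fr N^+$ has no predecessor and sees all its descendants. A circuit can contain it only as $x_0$, and then $x_0Rx_2$. This proves the first claim.

In a model of $\Gamma_2$, a world with a predecessor is not a hub. So the only possible hub in the subframe generated by $w$ is $w$ itself. If $w$ is a hub, it has no predecessor and sees all other worlds of this subframe.
\end{proof}

\subsection{The undecidability}

We use variables $P_\varepsilon,A_\varepsilon,B_\varepsilon,B'_\varepsilon$ for $\varepsilon\in\{0,1\}$. The formula $\tau_2$ says that
\begin{enumerate}[(i)]
\item exactly one of these eight variables holds;
\item $P_\varepsilon$ is followed by $A_\varepsilon,B_\varepsilon$;
\item $B_\varepsilon$ is followed by $B'_\varepsilon$;
\item each of $A_\varepsilon$ and $B'_\varepsilon$ is followed by $P_{1-\varepsilon}$.
\end{enumerate}
Write $\square_a\varphi$ for $\square(A_0\vee A_1\to\square\varphi)$, and $\square_b\varphi$ for $\square(B_0\vee B_1\to\square\square\varphi)$. The formula $\mu^\D$ says that $P_0$ implies exactly one $Q_e$, and that for all $e\in D$,
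\[
P_0\wedge Q_e\ \to\ \Bigl(\square_a\square_a\bigvee_{(e,e')\in D_H}Q_{e'}\Bigr)\wedge\Bigl(\square_a\square_b\bigvee_{(e,e')\in D_V}Q_{e'}\Bigr).
\]

\begin{lemma}\label{lem:finund}
The following are equivalent.
\begin{enumerate}[(1)]
\item $\D$ tiles a torus.
\item $\tau_2\wedge\mu^\D$ is globally satisfiable in a finite plain frame.
\item $\tau_2\wedge\mu^\D$ is globally satisfiable in a finite model of $\Gamma_2$.
\item $\Diamond P_0\wedge\Diamond P_1\wedge\square(\tau_2\wedge\mu^\D)\wedge\square\square\tau_2$ is locally satisfiable in a finite model of $\Gamma_2$.
\end{enumerate}
Hence local and global finite satisfiability over $\K_{\Gamma_2}$ are undecidable.
\end{lemma}
\begin{proof}
(1)$\Rightarrow$(2). Let $t$ tile $\Z_m\times\Z_m$. On $\Z_m\times\Z_m\times\{0,1\}$ define
\begin{align*}
a(i,j,0)&=(i,j,1),& a(i,j,1)&=(i+1,j,0),\\
b(i,j,0)&=(i-1,j-1,1),& b(i,j,1)&=(i,j+1,0).
\end{align*}
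Then $a^2$ adds $1$ to the first coordinate and $b^2$ subtracts $1$ from it, so $b^2a^2=\mathrm{id}$. Moreover, $ba(i,j,0)=(i,j+1,0)$.

Label each triple $x=(i,j,\varepsilon)$ by $P_\varepsilon$. Join $x$ to $a(x)$ through a new world labelled $A_\varepsilon$, and to $b(x)$ through two new worlds labelled $B_\varepsilon$ and $B'_\varepsilon$, in this order. The forks are exactly the triples, so there are no hubs. A circuit starting at $x$ ends at $b^2a^2(x)=x$, so the frame is plain. Placing $t(i,j)$ at $(i,j,0)$ makes $\tau_2\wedge\mu^\D$ true everywhere.

(2)$\Rightarrow$(1). Let $W$ be the set of worlds satisfying $P_0\vee P_1$. By $\tau_2$, it consists of forks and contains a world $x_0$ satisfying $P_0$. For $x\in W$ satisfying $P_\varepsilon$, choose $a(x)\in W$ reached in two steps through an $A_\varepsilon$-world, and $b(x)\in W$ reached in three steps through a $B_\varepsilon$-world. The resulting path from $x$ to $b^2a^2(x)$ is a circuit, so $b^2a^2=\mathrm{id}$.

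Thus $a$ is injective and $b$ is surjective. As $W$ is finite, both are permutations, and $h=a^2=b^{-2}$ commutes with $v=ba$. Both $h$ and $v$ preserve $P_0$. Choose $m\geq1$ with $h^m=v^m=\mathrm{id}$, and let $t(i,j)$ be the piece at $h^iv^j(x_0)$. By $\mu^\D$, this is a tiling of $\Z_m\times\Z_m$.

(2)$\Leftrightarrow$(3) follows from the last claim of Lemma~\ref{lem:plain}.

(2)$\Leftrightarrow$(4). If $\fr N$ witnesses (2), then the formula in (4) holds at the new world of $\fr N^+$. Conversely, let this formula hold at $w$. Then $w$ is a fork, and so is each of its $P_0$-successors. So $w$ is a hub. By Lemma~\ref{lem:plain}, its successors form a plain generated subframe, and $\tau_2\wedge\mu^\D$ holds throughout it.

Finally, the systems satisfying (1) form a separator, so this set is undecidable.
\end{proof}

\subsection{The decidability}

We adapt unravelling so that it keeps circuits closed. The construction rests on the following observation.

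\begin{lemma}\label{lem:overlap}
On a path in a plain frame, two circuits cannot start at positions $p$ and $p+s$ with $0<s<10$.
\end{lemma}
\begin{proof}
Consecutive worlds of the path are never both forks. So the forks of the first circuit are exactly at the positions $p,p+2,p+4,p+7,p+10$. Hence $s\in\{2,4,7\}$. The second circuit has forks at $p+s+2$ and $p+s+4$. In each case one of these positions is $p+6$ or $p+9$, a contradiction.
\end{proof}

Let $\fr N$ be plain. The worlds of the frame $\fr U(\fr N)$ are the finite nonempty paths in $\fr N$ that contain no circuit. For such a path $\alpha$ and a successor $y$ of its last world, we define $\alpha\cdot y$ as follows. If the extended path $\alpha y$ contains no circuit, then $\alpha\cdot y=\alpha y$. Otherwise $\alpha y$ ends with a circuit, and $\alpha\cdot y$ is obtained by deleting the last ten worlds of $\alpha y$. Since circuits are closed, $\alpha\cdot y$ ends with $y$ in both cases. The successors of $\alpha$ in $\fr U(\fr N)$ are the paths $\alpha\cdot y$.

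\begin{lemma}\label{lem:unravel}
The frame $\fr U(\fr N)$ is plain, and the map sending a path to its last world is a bounded morphism from $\fr U(\fr N)$ onto $\fr N$.
\end{lemma}
\begin{proof}
The map is onto because of the one-world paths. It sends the successors of each path bijectively onto the successors of its last world. So it is a bounded morphism that preserves out-degrees, and $\fr U(\fr N)$ has no hubs.

Let $\alpha_0,\dots,\alpha_{10}$ be a circuit in $\fr U(\fr N)$. Its image $x_0,\dots,x_{10}$ is a circuit in $\fr N$. Consider the path $\alpha_0x_1\dots x_{10}$. No circuit on it ends within $\alpha_0$, and by Lemma~\ref{lem:overlap} none ends at the positions of $x_1,\dots,x_9$. Hence $\alpha_i=\alpha_0x_1\dots x_i$ for $i\leq9$, and $\alpha_{10}=\alpha_9\cdot x_{10}=\alpha_0$.
\end{proof}

\begin{lemma}\label{lem:dec}
Local and global satisfiability over $\K_{\Gamma_2}$ are decidable.
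\end{lemma}
\begin{proof}
Let $\varphi$ be locally or globally satisfiable over $\K_{\Gamma_2}$. By the L\"owenheim--Skolem theorem and Lemma~\ref{lem:plain}, it is satisfiable in the same sense in $\fr N$ or in $\fr N^+$, for some countable plain $\fr N$. The morphism of Lemma~\ref{lem:unravel} extends to a bounded morphism from $\fr U(\fr N)^+$ onto $\fr N^+$. So $\varphi$ is satisfiable in the same sense in $\fr U(\fr N)$ or in $\fr U(\fr N)^+$. Both are models of $\Gamma_2$.

Ordered by prefixes, the worlds of $\fr U(\fr N)$ form a countable forest. Each world sees its children, possibly its ninth ancestor, and nothing else. Embed this forest in the tree $\N^{*}$ of finite sequences of natural numbers, sending the one-world paths to children of the root. We see that $\fr U(\fr N)$ and $\fr U(\fr N)^+$ are isomorphic to frames of the form $\fr T(X,Y)$, defined for $X,Y\subseteq\N^{*}$ as follows. The set of worlds is $X$, and $x$ sees $y$ if
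\begin{itemize}
\item $y$ is a child of $x$, or
\item $x\in Y$ and $y$ is the ninth ancestor of $x$, or
\item $x$ is the root of $\N^{*}$ and $y\neq x$.
\end{itemize}
The root belongs to $X$ only in the case of $\fr U(\fr N)^+$.

Hence $\varphi$ is locally (resp.\ globally) satisfiable over $\K_{\Gamma_2}$ if and only if there are a nonempty $X$, a set $Y$, and a valuation of the variables of $\varphi$, such that $\fr T(X,Y)$ satisfies $\Gamma_2$ and $\varphi$ holds at some (resp.\ every) world of $X$. Using the standard translation of $\varphi$, this condition can be effectively written as a monadic second-order sentence about $\N^{*}$ with the child relation. The monadic second-order theory of this tree is decidable by Rabin's theorem \cite{Rab69}.
\end{proof}

Theorem~\ref{thm:second} follows from Lemmas~\ref{lem:tree}, \ref{lem:finund} and~\ref{lem:dec}.

\section{Conclusion and future work}

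The logics $\Log(\Gamma_1)$ and $\Log(\Gamma_2)$ are both given by a Sahlqvist axiom with a universal first-order equivalent, and both encode tilings of tori in their finite frames. The second is decidable. The first shares its finite frames with no decidable logic. Our proofs do not give a criterion that separates the two situations in general.

\emph{Question 1.} Is there a structural characterization of the finitely axiomatizable logics that have the same finite frames as a decidable logic?

Our morphisms treat three cyclically arranged layers differently, and such an arrangement does not survive taking the transitive closure.

\emph{Question 2.} Is there a finitely axiomatizable extension of K4 such that every extension of K4 with the same finite frames is undecidable?

Proposition~\ref{prop:global} assumes that the finite frames are fixed, which amounts to fixing finite local satisfiability. Finite global satisfiability carries less information.

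\emph{Question 3.} Is there a finitely axiomatizable logic such that global consistency is undecidable for every logic with the same finite global satisfiability problem?

\begin{thebibliography}{99}
\small

\bibitem{Adi66} S.~I. Adian. Defining relations and algorithmic problems for groups and semigroups. \emph{Proceedings of the Steklov Institute of Mathematics} 85, 1966.

\bibitem{Ber66} R.~Berger. The undecidability of the domino problem. \emph{Memoirs of the AMS} 66, 1966.

\bibitem{BBM25} G.~Bezhanishvili, N.~Bezhanishvili and T.~Moraschini. Degrees of the finite model property: the antidichotomy theorem. \emph{Journal of Mathematical Logic}, 2025.

\bibitem{BdRV01} P.~Blackburn, M.~de Rijke and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{Blo78} W.~J. Blok. On the degree of incompleteness in modal logics and the covering relation in the lattice of modal logics. Technical Report 78-07, University of Amsterdam, 1978.

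\bibitem{BGG97} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{CZ97} A.~Chagrov and M.~Zakharyaschev. \emph{Modal Logic}. Oxford University Press, 1997.

\bibitem{Gor06} I.~Gorbunov. A decidable modal logic that is finitely undecidable. In \emph{Advances in Modal Logic} 6, College Publications, 2006.

\bibitem{GK72} Yu.~Sh. Gurevich and I.~O. Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal} 13(2):319--321, 1972.

\bibitem{Hem96} E.~Hemaspaandra. The price of universality. \emph{Notre Dame Journal of Formal Logic} 37(2):174--203, 1996.

\bibitem{HS11} E.~Hemaspaandra and H.~Schnoor. A universally defined undecidable unimodal logic. In \emph{MFCS 2011}. See also arXiv:1105.0845.

\bibitem{JS72} C.~G. Jockusch and R.~I. Soare. $\Pi^0_1$ classes and degrees of theories. \emph{Transactions of the AMS} 173:33--56, 1972.

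\bibitem{Kra90} M.~Kracht. An almost general splitting theorem for modal logic. \emph{Studia Logica} 49:455--470, 1990.

\bibitem{Mic26} J.~Michaliszyn. Decidability of elementary modal logics is undecidable. arXiv:2611.11199, 2026.

\bibitem{MO12} J.~Michaliszyn and J.~Otop. Decidable elementary modal logics. In \emph{LICS 2012}.

\bibitem{MOK15} J.~Michaliszyn, J.~Otop and E.~Kiero\'nski. On the decidability of elementary modal logics. \emph{ACM Transactions on Computational Logic} 17(1), article 2, 2015.

\bibitem{MOW12} J.~Michaliszyn, J.~Otop and P.~Witkowski. Satisfiability vs.\ finite satisfiability in elementary modal logics. In \emph{GandALF 2012}, arXiv:1210.2481. We refer to this version; a journal version appeared in \emph{Fundamenta Informaticae}, 2018.

\bibitem{Rab69} M.~O. Rabin. Decidability of second-order theories and automata on infinite trees. \emph{Transactions of the AMS} 141:1--35, 1969.

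\bibitem{Sah75} H.~Sahlqvist. Completeness and correspondence in the first and second order semantics for modal logic. In \emph{Proceedings of the Third Scandinavian Logic Symposium}, North-Holland, 1975.

\bibitem{Sco62} D.~Scott. Algebras of sets binumerable in complete extensions of arithmetic. In \emph{Recursive Function Theory}, Proceedings of Symposia in Pure Mathematics 5, AMS, 1962.

\end{thebibliography}
\end{document}
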